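\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\RR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\sM}{\mathsf M}
\newcommand{\sS}{\mathsf S}
\newcommand{\Va}{V_{\rm aff}}

\begin{document}

\title{The Sharp Price of Affine Controls in Risk-Averse Linear-Quadratic Mean-Field Type Control under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider risk-averse control of partially observed linear diffusions with additive noise, coupled through the mean of the state, with a nonnegative quadratic cost that is coercive in the control. We show that the restriction to affine controls multiplies the optimal certainty equivalent by at most $\kappa=3.146\ldots$, the larger root of $\kappa-\log\kappa=2$, and we construct a scalar example showing that $\kappa$ cannot be lowered.
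\end{abstract}

\section{Introduction}

Affine controls are optimal in linear-quadratic (LQ) Gaussian control, and this property survives two well-known changes of the model. One may exponentiate the cost before taking its expectation, under complete or partial observation \cite{Jac,Whittle,BvS}. One may instead keep a risk-neutral cost and let the coefficients depend on the mean of the state \cite{Yong}. In both cases the optimal control is computed from Riccati equations. It is natural to ask how much of this remains when the two changes are made together.

\medskip Djehiche and Tembine \cite{DT} proved a stochastic maximum principle (SMP) for risk-sensitive mean-field type control under partial observation. Their example is a scalar linear system with the criterion
\begin{equation}\label{DT-cost}
E^u\exp\Big(\theta\Big[\frac12\int_0^Tu^2(t)\,dt+\frac12x^2(T)+\mu E^u[x(T)]\Big]\Big).
\end{equation}
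For $\mu=0$ they propose an affine control, namely a Riccati gain applied to a linear filter. For $\mu\ne0$ they refer to the completely observed case in \cite{DTT}.

\medskip The closest earlier results are those of Djehiche, Tembine and Tempone \cite[Section 4.2]{DTT} and of Bensoussan, Djehiche, Tembine and Yam \cite[Sections 3.2 and 5]{BDTY}. Their candidate controls for $\mu\neq0$ contain the reciprocal of an exponential martingale, and \cite{BDTY} points out that the feedback must be allowed to depend on the accumulated cost. Thus the idea that optimal controls need not be affine is already present in these papers. They do not bound the loss of the best affine control, from above or from below. Moon and Kim \cite{MK} derive linear feedback laws for a class of completely observed exponential-quadratic mean-field problems, and Cherian, Isik and Halder \cite{CIH} study exponential-quadratic steering to a prescribed covariance. For comparison, in Witsenhausen's decentralized problem \cite{Wit} the ratio of the affine cost to the optimal cost is unbounded \cite{MS}.

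\medskip In this paper we determine exactly how far the affine solution can be carried into the mean-field setting. We consider linear systems with additive noise and a nonnegative quadratic cost that is coercive in the control. The mean of the state enters through arbitrary continuous offsets, and performance is measured by the certainty equivalent. For every $\theta>0$, any control can be replaced by an affine control which has the same mean and costs at most
\[
\kappa=3.14619\ldots,\qquad \kappa-\log\kappa=2,
\]
times as much. The constant does not depend on the dimensions, the horizon, the sensor or $\theta$. A matching lower bound holds already for a scalar, completely observed system. More precisely, we find the worst loss as a function of the share of the optimal cost that is due to noise alone. For the criterion (\ref{DT-cost}) itself, we exhibit parameters for which every affine control loses a factor exponential in $\theta$. We are not aware of an earlier model-independent bound for this problem, with any constant.

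\medskip Section \ref{sec:problem} describes the model and states the upper and lower bounds. The upper bound is proved in Section \ref{sec:proof}. Section \ref{sec:example} treats the extremal example and the criterion (\ref{DT-cost}). It also shows that no constant exists for a risk-seeking controller, or when the coupling is through a variance. The proofs do not use the SMP.

\section{Statement of the problem}\label{sec:problem}

Fix $T>0$. On $(\Omega,\cF,\PP)$ let $W$ and $Y$ be independent standard Brownian motions, and let $\FF$ be the completed filtration they generate. The completed filtration of a process $X$ is denoted by $\FF^X=(\cF^X_t)$. The state, the control, $W$ and $Y$ may have any finite dimensions. We use the reference probability formulation of \cite{DT}.

\medskip $(i)$ The state starts from a deterministic point $x_0$ and satisfies
\begin{equation}\label{SDE}
\left\{\begin{array}{l}
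dx(t)=\big[A(t)x(t)+B(t)u(t)+b(t,m(t))\big]dt+\sigma(t)dW_t+\alpha(t)d\widetilde W_t,\\[2pt]
dY_t=\beta(t)x(t)dt+d\widetilde W_t .
\end{array}\right.
\end{equation}
Given $u$ and $m$, we solve (\ref{SDE}) under $\PP$ by substituting $dY-\beta x\,dt$ for $d\widetilde W$, and we set
\[
\rho(t):=\exp\Big(\int_0^t\langle\beta x,dY\rangle-\frac12\int_0^t|\beta x|^2ds\Big),\qquad d\PP^u:=\rho(T)\,d\PP .
\]

$(ii)$ An \emph{admissible control} is an $\FF^Y$-progressive process $u$ with square-integrable paths, together with a continuous function $m$, such that
\[
E[\rho(T)]=1,\qquad E^u\int_0^T|u(t)|^2dt<\infty,\qquad m(t)=E^u[x(t)].
\]
Then $(W,\widetilde W)$ is a standard $\FF$-Brownian motion under $\PP^u$. We write $\bar u(t):=E^u[u(t)]$. An admissible control is \emph{affine} if
\[
u(t)=k(t)+\int_0^tK(t,s)\,dY_s
\]
for deterministic square-integrable $k$ and $K$. This class includes affine feedback from linear filters of any order.

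\medskip $(iii)$ For $\theta\ne0$, the cost functional and its certainty equivalent are
\begin{gather*}
J^\theta(u):=E^u\exp\Big(\theta\Big[\int_0^Tf(t,x(t),m(t),u(t))dt+h(x(T),m(T))\Big]\Big),\\
\cR(u):=\frac1\theta\log J^\theta(u),
\end{gather*}
where
\[
f(t,x,m,u)=\tfrac12|C(t)x+D(t)u+c(t,m)|^2,\qquad h(x,m)=\tfrac12|\hat Cx+\hat c(m)|^2 .
\]
The vectors inside the norms may have any finite dimension. In particular, any nonnegative continuous function of the mean may be added to $f$ or $h$.

\begin{condition}\label{cond}
The matrices $A,B,C,D,\sigma,\alpha,\beta$ and the functions $b,c,\hat c$ are deterministic and continuous. There is $\nu>0$ such that $|C(t)x+D(t)u|\ge\nu|u|$ for all $(t,x,u)$.
\end{condition}

Let $V$ be the infimum of $\cR$ over all admissible controls, and $\Va$ its infimum over affine controls. Setting $x_0,b,c,\hat c$ equal to zero gives the \emph{centered problem}. This is a classical exponential-quadratic problem without mean-field coupling. Its value, denoted by $V_0$, is the cost of the noise alone.

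For $R,H\ge0$, put
\begin{equation}\label{Gamma}
\Gamma(R,H):=\inf_{L>R}\Big\{L+L\log\Big(1+\frac{H}{L-R}\Big)\Big\}.
\end{equation}
This function is homogeneous of degree one and nondecreasing in each variable. With $y=L/(L-1)$, we have $\Gamma(1,1)=\inf_{y>1}y(1+\log y)/(y-1)$. The minimum is reached when $y-\log y=2$, and it equals $y$. Hence $\Gamma(1,1)=\kappa$.

\medskip Our main result consists of the next two theorems.

\begin{theorem}\label{upper} {\bf (Upper bound)}
Let Assumption \ref{cond} hold and let $\theta>0$. If $u$ is admissible and $\cR(u)<\infty$, then $V_0\le\cR(u)$, and there is an affine control $u'$, with the same $m$ and $\bar u$, such that
\[
\cR(u')\le\Gamma(\cR(u),V_0).
\]
Consequently, whenever $V<\infty$,
\begin{equation}\label{main}
V_0\le V\le\Va\le\Gamma(V,V_0)\le\kappa V .
\end{equation}
\end{theorem}

\begin{theorem}\label{lower} {\bf (Matching lower bound)}
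Fix $T\in(0,1)$ and let $r(t):=\sqrt{1-T+t}$. For $\theta>0$, consider the scalar problem with $\beta=0$ and
\begin{equation}\label{extremal}
\left\{\begin{array}{l}
dx(t)=\sqrt\theta\,u(t)dt+dY_t,\qquad x(0)=r(0),\\[2pt]
f=\frac12u^2+\frac12\theta^{1/4}(m-r(t))^2,\qquad h=\frac12x^2 .
\end{array}\right.
\end{equation}
It satisfies Assumption \ref{cond} and, as $\theta\to\infty$,
\[
V\to\frac12,\qquad V_0\to\frac T2,\qquad \Va\to\Gamma\Big(\frac12,\frac T2\Big).
\]
\end{theorem}

Thus the bound $\Gamma(V,V_0)$ is asymptotically attained for every limiting ratio $V_0/V$ in $(0,1)$. Since $\Gamma(1,T)\ge\Gamma(T,T)=\kappa T$, letting $T\uparrow1$ shows that $\kappa$ is the smallest possible constant in (\ref{main}).

\begin{remark}
Theorem \ref{upper} preserves $m$ and $\bar u$, so it also applies under arbitrary constraints on them. Using $\log(1+y)\le y$ in (\ref{Gamma}) gives the simpler bound $\sqrt{\Va}\le\sqrt V+\sqrt{V_0}$.
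\end{remark}

We will use two standard facts. The first is a consequence of Novikov's criterion on short intervals (see \cite[Section 6.2]{LS}).

\medskip\noindent {\bf (G)} If $X$ is progressive and $\sup_{t\le T}E\exp(\varepsilon|X_t|^2)<\infty$ for some $\varepsilon>0$, then the stochastic exponential of the integral of $X$ against a Brownian motion is a martingale. This covers every continuous adapted Gaussian process $X$.

\medskip\noindent The second is the Kalman--Bucy theorem, recalled in (\ref{KB}) below.

\section{Proof of the upper bound}\label{sec:proof}

We first prove an inequality for finitely many Gaussian variables. We then express the control problem in terms of the innovation process and pass to the limit.

\subsection{An intermediate inequality in discrete time}

Let $\cH$ be a separable Hilbert space with closed subspaces $\cE_1\supset\dots\supset\cE_N$. Let $a_1,\dots,a_N\in\cH$, and let $\xi_1,\dots,\xi_N$ be independent standard normal variables. A \emph{scheme} is a sequence $U=(U_1,\dots,U_N)$ in which $U_i$ is a centered, square-integrable, $\cE_i$-valued function of $(\xi_1,\dots,\xi_i)$. The scheme is \emph{linear} if these functions are linear. For $y\in\cH$, set
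\[
\cK(y,U):=\log E\exp\Big(\frac12\Big\Vert y+\sum_{i=1}^N(a_i\xi_i+U_i)\Big\Vert^2\Big),\qquad H:=\inf_{y,U}\cK(y,U).
\]

\begin{proposition}\label{discrete}
Suppose that $R:=\cK(\bar z,U)$ is finite for some $\bar z\in\cH$ and some scheme $U$. Then $H=\cK(0,U^0)$ for a linear scheme $U^0$. Moreover, for every $L>R$ there is a linear scheme $U'$ such that
\[
\cK(\bar z,U')\le L+L\log\Big(1+\frac H{L-R}\Big).
\]
\end{proposition}

The proof runs the backward recursion of Jacobson and Whittle \cite{Jac,Whittle} twice. In the second run, $\bar z$ is treated as the direction of one more disturbance, to which the controller cannot react. This device is in the spirit of maximum-entropy matrix completion \cite{DG} and of the link between risk-sensitive and $H_\infty$ control \cite{GD}. The constant comes from comparing the two runs step by step.

Let $q$ be a nonnegative quadratic form on a finite-dimensional space, with associated bilinear form $q(\cdot,\cdot)$. For a subspace $\cE$ and a vector $a$ with $q(a)<1$, define
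\begin{gather*}
\sM_\cE q(y):=\min_{e\in\cE}q(y+e),\\
\sS_aq(y):=\max_{w\in\RR}\{q(y+wa)-w^2\}=q(y)+\frac{q(y,a)^2}{1-q(a)} .
\end{gather*}
Both are nonnegative quadratic forms, and a minimizer $e$ can be chosen linear in $y$. For a standard normal variable $\xi$,
\begin{equation}\label{gauss}
E\,e^{q(y+a\xi)/2}=(1-q(a))^{-1/2}\,e^{\sS_aq(y)/2}.
\end{equation}
If $q(a)\ge1$, the expectation is infinite.

\begin{lemma}\label{commute}
$(a)$ If $q(v)<1$, then $\sM_\cE\sS_vq=\sS_v\sM_\cE q$.

\noindent $(b)$ If $q(a)<1$ and $\sS_aq(v)<1$, then $q(v)<1$, $\sS_vq(a)<1$, $\sS_a\sS_vq=\sS_v\sS_aq$, and
\[
(1-q(a))(1-\sS_aq(v))=(1-q(v))(1-\sS_vq(a)).
\]
\end{lemma}

\begin{proof}
$(a)$ The inequality $\ge$ holds because a min-max dominates the corresponding max-min. Conversely, let $w^*$ maximize $\sM_\cE q(y+wv)-w^2$, and let $e^*\in\cE$ minimize $q(y+w^*v+e)$. The concave quadratic $w\mapsto q(y+wv+e^*)-w^2$ lies above $w\mapsto\sM_\cE q(y+wv)-w^2$ and touches it at $w^*$. Its derivative therefore vanishes at $w^*$, so $\sS_vq(y+e^*)=\sS_v\sM_\cE q(y)$.

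$(b)$ The hypothesis says that the matrix
\[
\begin{pmatrix}1-q(a)&-q(a,v)\\-q(a,v)&1-q(v)\end{pmatrix}
\]
is positive definite. The two products are the two Schur factorizations of its determinant. Both iterated forms equal $\max_{w,w'}\{q(y+wa+w'v)-w^2-w'^2\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{discrete}]
Let $\Pi_j$ be the orthogonal projection on $\cE_j$, and let $\Pi_0$ be the identity. The span $\cH_0$ of all the vectors $\Pi_j\bar z$ and $\Pi_ja_i$ is invariant under each $\Pi_j$. Hence the projection on $\cH_0$ maps $\cE_j$ into $\cE_j\cap\cH_0$. Applied to a pair $(y,U)$, it preserves the class of schemes and does not increase $\cK$. So $H$ is unchanged if we work in $\cH_0$, and the asserted bound is nondecreasing in $R$. We may therefore assume that $\cH$ is finite-dimensional.

\medskip\emph{Step 1: a constraint satisfied by every scheme.} Starting from $q_N:=\Vert\cdot\Vert^2$, define
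\[
p_i:=\sM_{\cE_i}q_i,\qquad q_{i-1}:=\sS_{a_i}p_i,\qquad \delta_i:=-\tfrac12\log(1-p_i(a_i)),
\]
and put $H_i:=\sum_{j>i}\delta_j$. Let $y_i:=\bar z+\sum_{j\le i}(a_j\xi_j+U_j)$. We have $q_i(y_i)\ge p_i(y_{i-1}+a_i\xi_i)$. Since $R<\infty$, backward induction and (\ref{gauss}) show that $p_i(a_i)<1$, so that the recursion is well defined, and that
\[
E\,e^{q_i(y_i)/2}\ge e^{\delta_i}E\,e^{q_{i-1}(y_{i-1})/2}.
\]
As $E[y_i]=\bar z$, Jensen's inequality gives
\begin{equation}\label{budget}
H_i+\tfrac12q_i(\bar z)\le R,\qquad 0\le i\le N .
\end{equation}
The same argument gives $H_0\le\cK(y,\widetilde U)$ for every pair $(y,\widetilde U)$. If we start from $0$ and use the linear minimizers in $\sM_{\cE_i}q_i$, we obtain a linear scheme $U^0$ with equality at each step. Thus $\cK(0,U^0)=H_0=H$.

\medskip\emph{Step 2: a linear scheme.} Put $v:=\bar z/\sqrt{2L}$. By (\ref{budget}),
\begin{equation}\label{gam}
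\gamma_i:=q_i(v)\le\frac{R-H_i}{L}<1 .
\end{equation}
Define $q_i':=\sS_vq_i$ and $p_i':=\sS_vp_i$. By Lemma \ref{commute}, these forms satisfy the same recursion:
\[
p_i'=\sM_{\cE_i}q_i',\qquad p_i'(a_i)<1,\qquad q'_{i-1}=\sS_{a_i}p_i' .
\]
Put $\delta_i':=-\frac12\log(1-p_i'(a_i))$. Let $y_0':=0$ and $y'_i:=y'_{i-1}+a_i\xi_i+U_i'$, where $U_i'\in\cE_i$ is a linear minimizer of $q_i'(y_i')$. Then $U'$ is a linear scheme, and (\ref{gauss}) yields $\log E\,e^{q_N'(y_N')/2}=\sum_i\delta_i'$. Choosing $w=\sqrt{2L}$ in the definition of $q_N'$ gives $\Vert\bar z+y\Vert^2\le2L+q_N'(y)$ for all $y$. Therefore
\begin{equation}\label{lin-cost}
\cK(\bar z,U')\le L+\sum_{i=1}^N\delta_i' .
\end{equation}

\emph{Step 3: comparison of the two recursions.} By the Cauchy--Schwarz inequality for $p_i$,
\[
\gamma_{i-1}=p_i(v)+\frac{p_i(v,a_i)^2}{1-p_i(a_i)}\le e^{2\delta_i}p_i(v).
\]
The identity in Lemma \ref{commute}$(b)$ and Bernoulli's inequality now give
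\[
e^{2\delta_i'}=\frac{e^{2\delta_i}(1-p_i(v))}{1-\gamma_{i-1}}\le1+\frac{e^{2\delta_i}-1}{1-\gamma_{i-1}}\le\exp\Big(\frac{2\delta_i}{1-\gamma_{i-1}}\Big).
\]
Using (\ref{gam}) and $\delta_i=H_{i-1}-H_i$, we obtain
\[
\delta_i'\le\frac{L\,\delta_i}{L-R+H_{i-1}}\le\int_{H_i}^{H_{i-1}}\frac{L\,ds}{L-R+s}.
\]
These integrals add up to $L\log(1+H/(L-R))$, and (\ref{lin-cost}) completes the proof.
\end{proof}

\subsection{Transformation of the partially observed problem}

Fix an admissible control $u$. Let $x^0$ solve
\[
dx^0=Ax^0dt+\sigma dW+\alpha d\widetilde W,\qquad x^0(0)=0 .
\]
The difference $x^1:=x-x^0$ solves $\dot x^1=Ax^1+Bu+b(t,m)$ and is $\FF^Y$-adapted. So is
\[
Y^0_t:=Y_t-\int_0^t\beta x^1ds=\int_0^t\beta x^0ds+\widetilde W_t .
\]
Under $\PP^u$, the pair $(x^0,Y^0)$ is an uncontrolled linear Gaussian system. Put
\[
\hat x(t):=E^u[x^0(t)|\cF_t^{Y^0}],\qquad I_t:=Y_t^0-\int_0^t\beta\hat x\,ds .
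\]
The Kalman--Bucy theorem \cite[Theorem 10.3]{LS} states that
\begin{equation}\label{KB}
d\hat x=A\hat x\,dt+\Xi(t)dI,\qquad\hat x(0)=0,
\end{equation}
for a continuous deterministic matrix $\Xi$ that depends only on $A,\sigma,\alpha,\beta$. In particular, $\FF^I=\FF^{Y^0}$.

The coordinates of $I$ belong to the Gaussian Hilbert space of Wiener integrals of $(W,\widetilde W)$. Let $\eta_1,\eta_2,\dots$ be an orthonormal basis of their orthogonal complement in that space. We choose the integrands of the $\eta_j$ once and for all, depending only on $A,\sigma,\alpha,\beta$.

We do not assume that $\FF^Y=\FF^I$. The next lemma takes the place of this equality.

\begin{lemma}\label{innov}
Under $\PP^u$, the process $I$ is an $\FF^Y$-Brownian motion, and the sequence $(\eta_j)$ is independent of $\cF_T^Y$.
\end{lemma}

\begin{proof}
Since $dx^0=(A-\alpha\beta)x^0dt+\sigma dW+\alpha dY^0$, both $x^0$ and $\widetilde W$ are adapted to $\mathcal G_t:=\cF_t^W\vee\cF_t^{Y^0}$. We have $\rho=\rho^0\rho^1$, where
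\begin{align*}
\rho^0(t)&:=\exp\Big(\int_0^t\langle\beta x^0,dY^0\rangle-\frac12\int_0^t|\beta x^0|^2ds\Big),\\
\rho^1(t)&:=\exp\Big(\int_0^t\langle\beta x^1,dY\rangle-\frac12\int_0^t|\beta x^1|^2ds\Big).
\end{align*}
The first factor is $\mathcal G_t$-measurable and the second is $\cF_t^Y$-measurable. For bounded $\mathcal G_t$-measurable $\phi$, Bayes' formula gives
\[
E^u[\phi|\cF_t^Y]=\frac{E[\phi\rho^0(t)|\cF_t^Y]}{E[\rho^0(t)|\cF_t^Y]} .
\]
Under $\PP$, $W$ is independent of $Y$. The right-hand side is thus computed by integrating out $W$ with $Y^0$ held fixed, and it is $\cF_t^{Y^0}$-measurable. Hence
\begin{equation}\label{same}
E^u[\phi|\cF_t^Y]=E^u[\phi|\cF_t^{Y^0}],
\end{equation}
and this extends to integrable $\phi$.

In particular $\hat x(t)=E^u[x^0(t)|\cF_t^Y]$. It follows that $I=\widetilde W+\int\beta(x^0-\hat x)ds$ is an $\FF^Y$-martingale, and L\'evy's theorem gives the first claim. The $\eta_j$ are $\mathcal G_T$-measurable and independent of $\cF_T^I=\cF_T^{Y^0}$. So (\ref{same}) with $t=T$ gives the second claim.
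\end{proof}

The exponent in $J^\theta(u)$ equals $\frac12\Vert z\Vert^2$, where
\[
z:=\sqrt\theta\,\big(Cx+Du+c(\cdot,m),\ \hat Cx(T)+\hat c(m(T))\big)
\]
takes values in the product $\cH$ of a vector-valued $L^2(0,T)$ space and a Euclidean space. Let $\cL v$ be the solution of $\dot y=Ay+Bv$, $y(0)=0$. Since $\dot m=Am+B\bar u+b(t,m)$, we have $x=m+x^0+\cL(u-\bar u)$. Therefore
\begin{equation}\label{z}
z=\bar z+\zeta+\cD(u-\bar u),
\end{equation}
where $\bar z:=E^u[z]$ depends only on $(m,\bar u)$, and
\[
\zeta:=\sqrt\theta\,(Cx^0,\hat Cx^0(T)),\qquad \cD v:=\sqrt\theta\,\big(C\cL v+Dv,\ \hat C(\cL v)(T)\big).
\]
By Assumption \ref{cond}, $\cD$ is bounded and $\Vert\cD v\Vert\ge\nu\sqrt\theta\Vert v\Vert_{L^2}$. The law of $(\zeta,I,(\eta_j))$ under $\PP^u$ is centered Gaussian. It is the same for all admissible controls, both in the given problem and in the centered problem.

For a matrix kernel $K\in L^2([0,T]^2)$, write $(K\cdot I)(t):=\int_0^TK(t,s)dI_s$. We call $K$ a \emph{Volterra kernel} if it vanishes for $s>t$.

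\begin{lemma}\label{realize}
For each Volterra kernel $K$ there is an affine control $u'$, with the same $m$ and $\bar u$ as $u$, such that
\[
J^\theta(u')=E^u\exp\big(\tfrac12\Vert\bar z+\zeta+\cD(K\cdot I)\Vert^2\big).
\]
\end{lemma}

\begin{proof}
Under $\PP^u$, define
\[
u':=\bar u+K\cdot I,\qquad x':=m+x^0+\cL(K\cdot I),\qquad Y'_t:=\int_0^t\beta x'ds+\widetilde W_t .
\]
These processes satisfy (\ref{SDE}), have the required means and have the stated cost. By (\ref{KB}) and the stochastic Fubini theorem,
\[
dY'-\beta m\,dt=dI+\beta\big(\hat x+\cL(K\cdot I)\big)dt=dI+(G\cdot I)dt
\]
for a Volterra kernel $G$. Regard kernels as operators on $L^2(0,T)$. A Volterra operator has spectral radius zero, so $K':=K(1+G)^{-1}$ is given by a convergent Neumann series and is again a Volterra kernel. Thus
\begin{equation}\label{feedback}
u'(t)=\bar u(t)+\int_0^tK'(t,s)\big(dY'_s-\beta(s)m(s)ds\big).
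\end{equation}
The process $x'$ is Gaussian. By (G) and Girsanov's theorem, there is an equivalent probability $\PP'$ under which $(W,Y')$ is a standard Brownian motion, and $d\PP^u/d\PP'$ is the density $\rho(T)$ formed with $(x',Y')$. Hence (\ref{feedback}), with $Y$ in place of $Y'$, defines an admissible affine control with the same means and cost.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Divide $[0,T]$ into $2^n$ equal intervals. Let $\xi_1,\dots,\xi_N$ be the normalized coordinates of the increments of $I$ over these intervals, in chronological order, followed by $\eta_1,\dots,\eta_n$. If $\xi_i$ comes from an increment, let $\tau_i$ be the left endpoint of its interval. Otherwise let $\tau_i:=T$. Set
\[
a_i:=E^u[\zeta\xi_i],\qquad\cE_i:=\{\cD v:\ v=0\mbox{ a.e. on }[0,\tau_i]\}.
\]
These subspaces decrease, and they are closed because $\cD$ is bounded below. Let $\cK^{(n)}$ and $H^{(n)}$ be the corresponding quantities in Proposition \ref{discrete}. They are the same for the given and the centered problem. By Gaussian conditioning and martingale convergence,
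\[
\zeta_n:=E^u[\zeta|\xi_1,\dots,\xi_N]=\sum_ia_i\xi_i\longrightarrow\zeta\quad\mbox{in }L^2(\PP^u;\cH).
\]

\emph{From controls to schemes.} Put
\[
d_i:=E^u[u|\xi_1,\dots,\xi_i]-E^u[u|\xi_1,\dots,\xi_{i-1}].
\]
By Lemma \ref{innov}, $\xi_i$ is independent of $\cF^Y_{\tau_i}\vee\sigma(\xi_1,\dots,\xi_{i-1})$. Therefore $d_i$ vanishes on $[0,\tau_i]$, and $U_i:=\cD d_i$ defines a scheme. By (\ref{z}), the conditional expectation of $z$ given $\xi_1,\dots,\xi_N$ is $\bar z+\sum_i(a_i\xi_i+U_i)$. Jensen's inequality gives
\begin{equation}\label{jensen}
H^{(n)}\le\cK^{(n)}(\bar z,U)\le\theta\cR(u).
\end{equation}
Applying this to the controls of the centered problem, we also obtain
\begin{equation}\label{HV}
H^{(n)}\le\theta V_0 .
\end{equation}

\emph{From linear schemes to kernels.} Let $y\in\cH$, and suppose that linear schemes $U^{(n)}$ satisfy $\limsup_n\cK^{(n)}(y,U^{(n)})\le\chi<\infty$. We claim that there is a Volterra kernel $K$ with
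\begin{equation}\label{limit}
\log E^u\exp\big(\tfrac12\Vert y+\zeta+\cD(K\cdot I)\Vert^2\big)\le\chi .
\end{equation}
If $\tau_i=T$, then $U_i^{(n)}=0$. Otherwise $\cD^{-1}U_i^{(n)}$ is supported in $[\tau_i,T]$ and is linear in the increments of $I$ before $\tau_i+2^{-n}T$. Hence $\sum_iU_i^{(n)}=\cD(K_n\cdot I)$, where $K_n(t,s)=0$ for $s>t+2^{-n}T$.

By Jensen's inequality, the variables $z_n:=y+\zeta_n+\cD(K_n\cdot I)$ are bounded in $L^2(\PP^u;\cH)$. As $\cD$ is bounded below, $(K_n)$ is bounded in $L^2$. Along a subsequence it converges weakly to a kernel $K$, which must be a Volterra kernel. Then $z_n$ converges weakly to $y+\zeta+\cD(K\cdot I)$. The functional $z\mapsto E^u e^{\Vert z\Vert^2/2}$ is convex and, by Fatou's lemma, strongly lower semicontinuous. It is therefore weakly lower semicontinuous, and (\ref{limit}) follows.

\medskip\emph{Conclusion.} First take $y=0$ and the schemes $U^0$ of Proposition \ref{discrete}. By (\ref{jensen}), we obtain (\ref{limit}) with $\chi=\theta\cR(u)$. The zero control of the centered problem is admissible by (G). Lemma \ref{realize}, applied to that control, gives $V_0\le\cR(u)$.

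Next take $y=\bar z$. Proposition \ref{discrete}, (\ref{jensen}) and (\ref{HV}) provide linear schemes with
\[
\cK^{(n)}(\bar z,U^{(n)})\le\theta\,\Gamma(\cR(u),V_0)+1/n .
\]
Now (\ref{limit}) and Lemma \ref{realize} give the required control $u'$.

Finally, fix $L>V$ in (\ref{Gamma}) and let $\cR(u)$ decrease to $V$. Taking the infimum over $L$ yields $\Va\le\Gamma(V,V_0)\le\Gamma(V,V)=\kappa V$. \qed

\section{Extremal Example: A scalar linear-quadratic risk-sensitive model}\label{sec:example}

Let $\theta>0$ and consider
\begin{equation}\label{scalar}
dx(t)=v(t)dt+dY_t,\qquad x(0)=x_0,\qquad v:=\sqrt\theta\,u .
\end{equation}
This is the system of \cite[Section 4]{DT} with $a=\beta=\sigma=0$, $\alpha=1$ and control coefficient $\sqrt\theta$. Here $\PP^u=\PP$. We write
\[
\cQ(u):=\frac1\theta\log E\exp\Big(\frac12\int_0^Tv^2dt+\frac\theta2x^2(T)\Big)
\]
for the cost without its mean-field term. The process
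\[
S_t:=\frac12\int_0^tv^2ds+\frac\theta2\big(x^2(t)+T-t\big)
\]
satisfies $E\,e^{S_T}=e^{\theta\cQ(u)}$ and, by It\^o's formula,
\begin{equation}\label{square}
dS_t=\tfrac12(v+\theta x)^2dt+\theta x\,dY_t-\tfrac12\theta^2x^2dt .
\end{equation}
Suppose that $v=-\theta x$ after a stopping time $\tau\le T$. From then on $e^{S}$ is a nonnegative local martingale, so that
\begin{equation}\label{safe}
E\,e^{S_T}\le E\,e^{S_\tau}.
\end{equation}

We compare the cost of following a given mean path with nonlinear and with affine controls.

\subsection{A switching control}

The control below tracks a path and switches to the feedback $-\theta x$ if the cost becomes too large. Switching to a safe feedback on rare events is a familiar device; see, for instance, \cite{LM} in a risk-neutral setting.

\begin{lemma}\label{switch}
Let $r\in C^1([0,T])$ with $r(0)=x_0$, and put
\[
\Lambda(r):=\frac12\max_{0\le t\le T}\big(r^2(t)+T-t\big).
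\]
For each fixed $\varepsilon>0$ there are admissible controls such that, as $\theta\to\infty$,
\[
\cQ(u)\le\Lambda(r)+\varepsilon,\qquad\sup_{t\le T}|E[x(t)]-r(t)|=O(\theta^{-1/6}).
\]
\end{lemma}

\begin{proof}
Let $k:=\sqrt\theta$, and let $\Delta$ solve $d\Delta=-k\Delta\,dt+dY$, $\Delta_0=0$. Then
\[
\Delta_t=e^{-kt}Y_t+\int_0^tke^{-k(t-s)}(Y_t-Y_s)\,ds .
\]
The $1/3$-H\"older seminorm of $Y$ is integrable. Hence $\Delta^*:=\sup_t|\Delta_t|$ satisfies $E[\Delta^*]=O(k^{-1/3})=O(\theta^{-1/6})$.

The control $v=\dot r-k\Delta$ gives $x=r+\Delta$. Use it until the first time $\tau$ at which $S_t=\theta(\Lambda(r)+\varepsilon)$, with $\tau:=T$ if there is no such time. After $\tau$, use $v=-\theta x$. The resulting control is $\FF^Y$-adapted and square-integrable. Since $S_0\le\theta\Lambda(r)$, we have $S_\tau\le\theta(\Lambda(r)+\varepsilon)$, and (\ref{safe}) gives the bound on $\cQ(u)$.

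For $t\le\tau$,
\[
\frac{S_t}\theta\le\Lambda(r)+\frac1\theta\int_0^T\dot r^2ds+\Vert r\Vert_\infty\Delta^*+\Big(T+\frac12\Big)(\Delta^*)^2 .
\]
For large $\theta$, the event $\{\tau<T\}$ thus forces $\Delta^*$ to exceed a positive constant independent of $\theta$. By Markov's inequality, $\PP(\tau<T)=O(\theta^{-1/6})$. On $\{\tau<t\}$ we have $E[x(t)|\cF_\tau]=e^{-\theta(t-\tau)}x(\tau)$ and $x^2(\tau)\le2(\Lambda(r)+\varepsilon)$. Consequently,
\[
|E[x(t)]-r(t)|\le E[\Delta^*]+\Big(\sqrt{2(\Lambda(r)+\varepsilon)}+\Vert r\Vert_\infty\Big)\PP(\tau<T).\qedhere
\]
\end{proof}

\subsection{A lower bound for all affine controls}

\begin{lemma}\label{affine}
Let $u$ be an affine control for (\ref{scalar}) with $\cQ(u)<\infty$, and let $m(t)=E[x(t)]$. There is a number $\ell>\max_tm^2(t)$ such that
\begin{equation}\label{aff}
2\cQ(u)\ge\Big(1-\frac1\theta\Big)\ell+\int_0^T\frac{\ell\,dt}{\ell-m^2(t)}-\frac{\log\theta}{\theta}.
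\end{equation}
\end{lemma}

\begin{proof}
Write $x=m+\tilde x$ and $v=\dot m+\tilde v$, where $(\tilde x,\tilde v)$ is centered Gaussian. For $w\in\RR$, put $x^w:=wm+\tilde x$ and $v^w:=w\dot m+\tilde v$, so that $dx^w=v^wdt+dY$. Set
\[
Q_t(w):=\int_0^t(v^w)^2ds+\theta\,x^w(t)^2=Q_t(0)+2wZ_t+w^2g_t,
\]
where
\[
Z_t:=\int_0^t\dot m\tilde v\,ds+\theta m(t)\tilde x(t),\qquad g_t:=\int_0^t\dot m^2ds+\theta m^2(t).
\]
As in (\ref{square}),
\begin{equation}\label{dQ}
dQ_t(w)=\big[(v^w+\theta x^w)^2+\theta-\theta^2(x^w)^2\big]dt+2\theta x^w\,dY_t .
\end{equation}

Diagonalize the covariance of $(\tilde v,\sqrt\theta\,\tilde x(T))$ in $L^2(0,T)\times\RR$, and apply (\ref{gauss}) in each coordinate. By monotone convergence, there are $H,G\ge0$ such that
\begin{equation}\label{HG}
\log E\,e^{Q_T(w)/2}=H+\tfrac12Gw^2,\qquad w\in\RR .
\end{equation}
Both are finite, because $H+G/2=\theta\cQ(u)$. By (\ref{dQ}), (G) and Jensen's inequality,
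\[
E\,e^{Q_T(w)/2}\ge E\,e^{Q_t(w)/2}\ge e^{w^2g_t/2}.
\]
Letting $w\to\infty$ shows that $G\ge g_t\ge\theta m^2(t)$ for all $t$.

Put $\lambda:=G+1$ and
\[
\Phi_t:=\max_w\{Q_t(w)-\lambda w^2\}=Q_t(0)+\frac{Z_t^2}{\lambda-g_t}.
\]
The maximum is attained at $w_t:=Z_t/(\lambda-g_t)$, and $\Phi_0=0$. The martingale part of $Z$ is $\int\theta m\,dY$, so It\^o's formula gives
\[
d\Phi_t=dQ_t(0)+2w_t\,dZ_t+w_t^2\,dg_t+\frac{\theta^2m^2(t)}{\lambda-g_t}dt .
\]
The first three terms form the right-hand side of (\ref{dQ}) at $w=w_t$. Let $X_t:=w_tm(t)+\tilde x(t)$. Dropping the square $(v^w+\theta x^w)^2$ and using $g_t\ge\theta m^2(t)$, we obtain
\[
\frac12\Phi_T\ge\frac\theta2\int_0^T\frac{\lambda\,dt}{\lambda-\theta m^2(t)}+\theta\int_0^TX\,dY-\frac{\theta^2}2\int_0^TX^2dt .
\]
The process $X$ is continuous, adapted and Gaussian. Hence, by (G),
\begin{equation}\label{Phi}
\log E\,e^{\Phi_T/2}\ge\frac\theta2\int_0^T\frac{\lambda\,dt}{\lambda-\theta m^2(t)} .
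\end{equation}

On the other hand, (\ref{HG}), the identity $\lambda-G=1$ and Tonelli's theorem give
\[
e^H=E\int_\RR e^{(Q_T(w)-\lambda w^2)/2}\frac{dw}{\sqrt{2\pi}}=\frac{E\,e^{\Phi_T/2}}{\sqrt{\lambda-g_T}}\ge\frac{E\,e^{\Phi_T/2}}{\sqrt\lambda}.
\]
Together with (\ref{Phi}), this yields
\[
2\theta\cQ(u)=2H+G\ge\lambda-1-\log\lambda+\theta\int_0^T\frac{\lambda\,dt}{\lambda-\theta m^2(t)} .
\]
Set $\ell:=\lambda/\theta$ and use $1+\log\ell\le\ell$ to obtain (\ref{aff}).
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

In problem (\ref{extremal}),
\[
\cR(u)=\cQ(u)+\frac12\theta^{1/4}\int_0^T(m-r)^2dt .
\]
The path $r$ satisfies $r^2(t)+T-t=1$ for every $t$. This is the continuous analogue of equality in (\ref{budget}) for every $i$. In particular $\Lambda(r)=1/2$. For the controls of Lemma \ref{switch}, the mean-field term is $O(\theta^{-1/12})$. In the centered problem we may use (\ref{safe}) with $\tau=0$. Hence
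\begin{equation}\label{two-upper}
\limsup_{\theta\to\infty}V\le\frac12,\qquad V_0\le\frac T2 .
\end{equation}

Now let $\theta_n\to\infty$, and let $u_n$ be affine controls whose costs $\cR(u_n)$ converge to a finite limit. Their means $m_n$ converge to $r$ in $L^2$. By (\ref{aff}), the corresponding numbers $\ell_n$ are bounded. Along a subsequence, $m_n\to r$ almost everywhere and $\ell_n\to\ell\ge\max r^2=1$. Fatou's lemma and (\ref{aff}) give
\[
2\lim_n\cR(u_n)\ge\ell+\int_0^T\frac{\ell\,dt}{\ell-1+T-t}.
\]
The integral diverges for $\ell=1$. So $\ell>1$, and the right-hand side equals
\[
\ell+\ell\log\Big(1+\frac T{\ell-1}\Big)\ge\Gamma(1,T).
\]
This proves
\begin{equation}\label{one-lower}
\liminf_{\theta\to\infty}\Va\ge\Gamma\Big(\frac12,\frac T2\Big).
\end{equation}

It remains to identify the limits. The infimum defining $\Gamma(\frac12,\frac T2)$ is attained at some $L>\frac12$. Let $(R,H)$ be a limit point of $(V,V_0)$ as $\theta\to\infty$. By (\ref{two-upper}), $0\le R\le\frac12$ and $0\le H\le\frac T2$. Along the corresponding sequence, Theorem \ref{upper} gives
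\[
\limsup\Va\le L+L\log\Big(1+\frac H{L-R}\Big)\le\Gamma\Big(\frac12,\frac T2\Big).
\]
The last inequality is strict unless $(R,H)=(\frac12,\frac T2)$. In view of (\ref{one-lower}), all three limits follow. \qed

\subsection{The criterion with a linear mean-field term}

The cost in (\ref{DT-cost}) can be negative, so Theorem \ref{upper} does not give a ratio of certainty equivalents for it. Lemmas \ref{switch} and \ref{affine} still apply. They show that the affine form of the solution proposed in \cite{DT} for $\mu=0$ does not extend, in general, to $\mu\neq0$.

\begin{corollary}
Consider the criterion (\ref{DT-cost}) for the system (\ref{scalar}), with $x_0=0$, $T=1$ and fixed $0<|\mu|\le1$. Then
\[
\limsup_{\theta\to\infty}V\le\frac12-|\mu|,\qquad\liminf_{\theta\to\infty}\Va\ge\frac12-\frac{\mu^2}2 .
\]
Hence the value of (\ref{DT-cost}) at any affine control is at least $e^{\theta(|\mu|-\mu^2/2-o(1))}$ times its infimum over all admissible controls.
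\end{corollary}

\begin{proof}
Here $\cR(u)=\cQ(u)+\mu m(1)$. For the first bound, apply Lemma \ref{switch} to $r(t)=-t\,{\rm sign}(\mu)$, for which $\Lambda(r)=1/2$. For affine $u$ and $\theta>1$, the integral in (\ref{aff}) is at least $1$. Therefore
\[
\cR(u)\ge\frac12\Big(1-\frac1\theta\Big)m^2(1)+\mu m(1)+\frac12-\frac{\log\theta}{2\theta}.
\]
Minimizing over $m(1)$ gives the second bound.
\end{proof}

\subsection{Two cases in which no constant exists}

Theorem \ref{upper} assumes that the controller is risk averse and that the coupling is through the mean. Neither assumption can be dropped.

\medskip{\bf Case 1: a risk-seeking controller.} Let $\theta=-1$, $T=1$, $\beta=0$, and
\[
dx=u\,dt+dY,\qquad x(0)=0,\qquad f=\tfrac12u^2,\qquad h=\tfrac12(m-1)^2 .
\]
Assumption \ref{cond} holds, and $\cR\ge0$. We claim that $V=0$ while $\Va\ge1/4$.

Take an event $F\in\cF^Y_{1/2}$ of probability $p\in(0,1)$, and let $u=(2/p)1_F1_{(1/2,1]}$. Then $m(1)=1$ and $\cR(u)\le-\log(1-p)$. Letting $p\downarrow0$ gives $V=0$.

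If $u$ is affine, then $Z:=\int_0^1u\,dt$ is Gaussian, with some mean $a$ and variance $s$. Since $\int_0^1u^2dt\ge Z^2$,
\[
2\cR(u)\ge\log(1+s)+\frac{a^2}{1+s}+(a-1)^2\ge\log(1+s)+\frac1{2+s}\ge\frac12 .
\]

{\bf Case 2: coupling through a variance.} Take (\ref{scalar}) with $\theta=4$, $T=1$ and $x_0=0$. Add a second state $y:=x-Y$, which solves $dy=v\,dt$. For $M>1$, use the cost
\[
\cR(u)=\cQ(u)+M\,{\rm var}(y(1)).
\]
An affine control of finite cost has $E\,e^{2x^2(1)}<\infty$, and so ${\rm var}(x(1))<1/4$. As ${\rm var}(Y_1)=1$, the triangle inequality gives ${\rm var}(y(1))>1/4$. Thus $\Va\ge M/4$.

Now let $\tau$ be the first time at which $|Y|=n$, capped at $1$. Use $v=0$ before $\tau$ and $v=-4x$ afterwards. By (\ref{safe}), $\cQ(u)\le(n^2+1)/2$. We have $y(1)=0$ on $\{\tau=1\}$, while
\[
E[y^2(1)|\cF_\tau]\le2E[x^2(1)+Y_1^2|\cF_\tau]\le4(n^2+1),\qquad\PP(\tau<1)\le2e^{-n^2/2}.
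\]
The choice $n^2=2\log M$ gives $V\le9(2\log M+1)$. Hence no inequality $\Va\le{\rm const}\cdot V$ can hold for all $M$.

\end{document}
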